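Claude

*Autonomous unpublished manuscript*

Research Article

# The Role of the Lasso Term in Sparse Group Lasso Convex Clustering: Hierarchy, Recovery, and Hardness of Tuning

Sparse group lasso convex clustering adds a group lasso penalty and an entrywise lasso penalty to convex clustering. We ask whether the resulting method is anything more than convex clustering on a subset of the features. For uniform fusion weights, the answer depends on the lasso term. Without it, the partition is exactly that of convex clustering on the selected features, and the path is a hierarchy in both tuning parameters. With it, the method recovers $K$ Gaussian clusters at a signal strength smaller, by a factor of order $\sqrt K$, than any feature subset allows. However, the hierarchy is then lost. For every positive mixing parameter, the path can reproduce the activation patterns of any rectifier network with one input. Consequently, varying any one parameter can produce exponentially many partitions and feature sets, and it is NP-hard to decide whether some tuning returns prescribed clusters and features.

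## 1. Introduction

Clustering methods are easiest to use when their outputs at different resolutions are nested. Convex clustering (CC) [1–3] obtains such a family from a convex problem. For a data matrix $A$ with $n$ observations and $p$ features, its model with uniform weights is

$$\min_{X\in\mathbb R^{n\times p}} f(X):=\frac12\|X-A\|_F^2+\gamma_1\sum_{i<l}\|X_{i\cdot}-X_{l\cdot}\|_2. \tag{1}$$

Two observations belong to the same cluster when the corresponding rows of the solution coincide.

Hocking et al. [2] conjectured that the clusters of (1) never split as $\gamma_1$ increases, and Chiquet et al. [4] proved this. Their argument was developed further in [5, 6], and sufficient conditions for cluster recovery were given in [7, 8]. With nonuniform weights, clusters can split [9], and the path of the weighted fused lasso on a chain can have $\Theta(n^2)$ segments [10]. Exponentially long paths are known for support vector machines [11] and the lasso [12], and the complexity of tuning the lasso is studied in [13]. The authors of [4] remark that such examples carry over to weighted $\ell_1$ fusion penalties. In these lower bounds, the weights or the quadratic form of the problem can be chosen adversarially.

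For high-dimensional data, Wang et al. [14] introduced sparse convex clustering (SCC). Chen, Kong, and Li [15] extended it to sparse group lasso convex clustering (SGLCC), which uses the penalty of [16]:

$$\min_{X\in\mathbb R^{n\times p}} f(X)+\gamma_2\sum_{j=1}^p\big[(1-\alpha)u_j\|X_{\cdot j}\|_2+\alpha\|X_{\cdot j}\|_1\big]. \tag{2}$$

Here $u_j\ge0$ and $0\le\alpha\le1$, and SCC is the case $\alpha=0$. The theory in [14, 15], also developed for uniform fusion weights, concerns prediction error and feature screening. In [15], the lasso term is expected to improve the clusters, and the parameters are tuned to match the true numbers of clusters and features. Neither the improvement nor the tuning procedure is analyzed there.

This leads us to ask whether (2) is anything more than feature selection followed by (1), and whether it keeps the hierarchy of (1). Our contributions are as follows:

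(1) For $\alpha=0$, the partition is that of CC on the selected features. As the penalties grow, clusters only merge and features only leave. This extends the theorem of [4] to SCC.

(2) For $\alpha>0$, SGLCC recovers clusters that CC cannot recover from any subset of the features.

(3) For $\alpha>0$, the path can simulate any rectifier network with one input. It can therefore be exponentially long in each of $\gamma_1$, $\gamma_2$, and $\alpha$, and tuning is NP-hard. All weights equal one and the design is the identity, so only the data are chosen.

Section 2 collects preliminaries. Section 3 presents the first two results, and Section 4 presents the third. Section 5 gives a small example, and Section 6 concludes. The proofs are in the Supplementary Materials below.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\nu(x)=x/\|x\|$, and $x_+=\max(x,0)$. Put

$$\gamma=\gamma_1,\qquad a=\alpha\gamma_2,\qquad b_j=(1-\alpha)\gamma_2u_j.$$

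When all $u_j=1$, we write $b$ for $b_j$. Let $F$ be the objective of (2) and $\widehat X$ its unique minimizer. The *pattern* of $\widehat X$ is the pair $(\mathcal P,\mathcal S)$, where $\mathcal P$ is the partition into clusters and $\mathcal S=\{j:\widehat X_{\cdot j}\ne0\}$ is the set of selected features.

The solution is characterized by the Karush–Kuhn–Tucker conditions

$$A_{ij}=\widehat X_{ij}+\gamma\sum_{l\ne i}(W_{il})_j+aU_{ij}+b_jG_{ij}. \tag{3}$$

Here $W_{il}=-W_{li}$, $U_{ij}$, and $G_{\cdot j}$ are subgradients of the Euclidean norm at $\widehat X_{i\cdot}-\widehat X_{l\cdot}$, $\widehat X_{ij}$, and $\widehat X_{\cdot j}$, respectively. Such a subgradient equals $\nu(x)$ at $x\ne0$ and is any point of the unit ball at $x=0$. In particular,

$$|\widehat X_{ij}-A_{ij}|\le\gamma(n-1)+a+b_j. \tag{4}$$

The map $A\mapsto\widehat X$ is a proximal mapping, so it is 1-Lipschitz in the Frobenius norm [17]. By uniqueness, equal rows of $A$ give equal rows of $\widehat X$.

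**Lemma 1.** *Let $\mathcal P$ be any partition, with equivalence relation $\sim$, and let $\mathcal S$ be any set of features. Let $\Pi$ be the orthogonal projection that averages the rows in each block and sets the columns outside $\mathcal S$ to zero. If*

$$\langle A-\Pi A,X\rangle\le R(X):=\gamma\sum_{i<l,\ i\sim l}\|X_{i\cdot}-X_{l\cdot}\|+\sum_{j\notin\mathcal S}b_j\|X_{\cdot j}\| \tag{5}$$

*for all $X$, then $\widehat X=\Pi\widehat X$.*

**Lemma 2.** *Let $\bar A$ be obtained by averaging $A$ over the clusters of $\widehat X$.*

*(1) Feature $j$ is selected if and only if $\|(|\bar A_{\cdot j}|-a)_+\|>b_j$.*

*(2) If $\|A_{i\cdot}-A_{l\cdot}\|\le2\gamma$, then $i$ and $l$ lie in the same cluster.*

*(3) If $\{i,l\}$ is a cluster and $\widehat X_{ij}\ne0$, then $|A_{ij}-A_{lj}|\le2\gamma$.*

Lemma 1 adapts the idea behind the no-split theorem of [4]. Lemma 2(1) is the analogue of the test for a zero group in [16].

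## 3. Structural and Statistical Properties

In this section, we compare model (2) with CC on a subset of the features.

*3.1. Hierarchy without the Lasso Term.* The first theorem holds for all data and all feature weights.

**Theorem 1.** *Let $(\mathcal P,\mathcal S)$ be the pattern of (2) with $a=0$ and parameters $\gamma,b_1,\dots,b_p$.*

*(1) $\mathcal P$ is the partition returned by CC, with the same $\gamma$, on the columns of $A$ in $\mathcal S$. (With no columns, this means one cluster.)*

*(2) Let $(\mathcal P',\mathcal S')$ be the pattern for any $\gamma'\ge\gamma$, $a'\ge0$, and $b_j'\ge b_j$. Then each block of $\mathcal P$ lies in a block of $\mathcal P'$, and $\mathcal S'\subseteq\mathcal S$.*

Thus the group penalty affects the partition only through the features that it removes completely. Along an increasing path of SCC, the positive integer $|\mathcal P|+|\mathcal S|$ drops at every change of pattern, which gives the following corollary.

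**Corollary 1.** *Let $\alpha=0$ and fix the weights $u_j$. Along any path on which $\gamma_1$ and $\gamma_2$ are nondecreasing, at most $n+p$ patterns occur.*

*Remark 1.* On such a path, a desired number of clusters or features can be sought by bisection. Since Theorem 1(2) allows $a'>0$, one SCC solution also identifies rows that can be merged, and columns that can be deleted, before solving SGLCC.

*3.2. Cluster Recovery with the Lasso Term.* We next consider data with the within-group sparsity that motivates [15].

**A1:** there are $K\ge2$ clusters $C_1,\dots,C_K$ of size $n_0=n/K$ and disjoint feature sets $I_1,\dots,I_K$ of size $d$. For $i\in C_k$, we have $A_{ij}=\mu\mathbf 1\{j\in I_k\}+Z_{ij}$, where $\mu>0$ and the $Z_{ij}$ are independent standard normal variables.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that A1 holds, $d\ge C\log n$, and $n_0\ge CK\log(np)$. Then, with probability at least $1-C/n$, both statements below hold.*

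*(1) If $\mu+1<\sqrt{(K^3-K)/6}$, then CC does not return the true partition for any feature subset and any $\gamma_1$. Neither does SCC, for any $\gamma_1$, $\gamma_2$, and weights $u_j$.*

*(2) Let $\alpha>0$, $u_j=1$, $\gamma_1=2\sqrt d/n_0$, and $\gamma_2=(2\sqrt{\log(np)}+4)/\alpha$. If $\mu\ge2K+2+\gamma_2$, then SGLCC returns the true partition and selects exactly $I_1\cup\dots\cup I_K$.*

For fixed $\alpha>0$ and $K\ge\sqrt{\log(np)}$, a signal of order $K$ suffices for SGLCC, whereas SCC needs order $K^{3/2}$. Statement (1) covers adaptive weights and also an oracle that knows the informative features.

## 4. Path Complexity

In this section, all $u_j=1$. We show that the hierarchy fails for every $\alpha>0$.

*4.1. Simulation of Rectifier Networks.* A *network* has $N$ nodes arranged in layers $0,\dots,L$. Layer 0 consists of one input node $o$. Each node $v$ in layer 1 computes an affine function $h_v(\tau)$ of the input $\tau$. Each later node computes

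$$h_v(\tau)=\kappa_v+\sum_{u\to v}w_{uv}\,(h_u(\tau))_+, \tag{6}$$

where $u\to v$ means that $u$ lies in the layer preceding that of $v$. Any $r$ nodes other than $o$ may be designated as outputs.

**Theorem 3.** *Fix $\gamma_0>0$, $a_0>0$, $b_0\ge0$, and a network. For every sufficiently small $\eta>0$, there is a matrix $A$ with $12N+2$ rows and $4N+r+1$ centered columns, in which each output has its own pair of observations and its own feature, with the following property. Suppose that $b\ge0$ and*

$$\max\{|\gamma-\gamma_0|,|a-a_0|,|b-b_0|\}\le\eta, \tag{7}$$

*and put $\tau=(\gamma_0+a_0-\gamma-a)/\eta$. Then, for each output $v$:*

*(1) If $h_v(\tau)\ge1$, its two observations lie in different clusters and its feature is selected.*

*(2) If $h_v(\tau)\le-1$, its two observations lie in the same cluster and its feature is not selected.*

In the construction, the lasso term holds one observation at zero in a particular coordinate, while a second observation is on the point of leaving it. This pair acts as a rectifier, and the distances between pairs encode the network weights. Two unwanted effects must then be cancelled: every pair pulls on every other pair, and every pair responds directly to the parameters. Mirror copies cancel the first effect, and nearby companion observations cancel the second.

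Applying the theorem to the iterated tent map, as used for deep networks in [18], gives the counterpart of Corollary 1.

**Corollary 2.** *Fix $\gamma_1,\gamma_2>0$, $\alpha\in(0,1]$, and $r\ge1$. There is a centered matrix with $n=24r+14$ and $p=9r+5$ such that varying any one of the three parameters, with the other two fixed, produces at least $2^r$ distinct partitions and $2^r$ distinct feature sets.*

*4.2. Selection of Tuning Parameters.* The experiments in [15] tune the method against the known truth. The exact version of this task is intractable.

**Theorem 4.** *Fix a rational $\alpha_0\in(0,1]$. From a 3-CNF formula, one can compute in polynomial time a rational centered matrix $A$ and a pattern $(\mathcal P^*,\mathcal S^*)$ such that:*

*(1) If the formula is satisfiable, the pattern occurs for $\alpha=\alpha_0$, $\gamma_2=1$, and some $\gamma_1$.*

*(2) Otherwise, it occurs for no $\gamma_1,\gamma_2\ge0$ and $\alpha\in[0,1]$.*

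*Hence, deciding whether a given pattern can be attained is NP-hard, both when $\alpha=\alpha_0$ is fixed and when $\alpha$ is tuned.*

*Remark 2.* These are worst-case results. The data in Theorem 4 have polynomially many digits, and the relevant parameter intervals are exponentially short. We make no claim that typical data behave in this way.

## 5. Numerical Example

The loss of the hierarchy can be checked by hand on integer data. Let $\alpha=1$, $\gamma_1=5$, and

$$A_{1\cdot}=(143,0,104),\quad A_{2\cdot}=(0,0,-104),\quad A_{3\cdot}=\dots=A_{19\cdot}=(-108,115,0).$$

At $\gamma_2=100$, the first two rows of $\widehat X$ vanish and the others equal $\frac7{17}(-8,15,0)$. Indeed, (3) holds with $W_{12}=(0.6,0,0.8)$, $U_{1\cdot}=(1,0.75,1)$, and $U_{2\cdot}=(-0.37,0.75,-1)$. Thus observations 1 and 2 are merged, and feature 3 is eliminated.

At $\gamma_2=103$, every nonzero entry of $\widehat X$ has the sign of the data entry, because $18\gamma_1<\gamma_2$. If the first two rows coincided, both would vanish, and the others would equal $\frac3{13}(-5,12,0)$. The $(1,1)$ entry of (3) would then give $143\le5+85\cdot\frac5{13}+103$, which is false.

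The last 17 rows have a positive second entry, since $115>103+10$. So observation 2 is a singleton, and feature 3 is selected by Lemma 2(1). Increasing the sparsity parameter has split a cluster and restored a feature.

## 6. Conclusion

With uniform fusion weights, SCC is convex clustering on its selected features and has a hierarchy in both parameters. The lasso term lets SGLCC outperform every feature subset, but it also permits exponentially long paths and makes exact tuning NP-hard. We have not determined the length of the path for random data or for a fixed number of features.

## Supplementary Materials

### S1. Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* The map $\Pi$ does not increase the $\ell_1$ or $\ell_2$ norm of any column. By Jensen's inequality, it does not increase the sum of the distances between two different blocks. The terms of $R$ vanish at $\Pi X$. Hence,

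$$F(X)-F(\Pi X)\ge\tfrac12\|X-\Pi X\|_F^2-\langle A-\Pi A,X\rangle+R(X)\ge\tfrac12\|X-\Pi X\|_F^2.$$

Take $X=\widehat X$. ∎

*Proof of Lemma 2.* Average (3) over each cluster. The terms $W_{il}$ within a cluster cancel, and we obtain

$$\bar A_{\cdot j}=\widehat X_{\cdot j}+\gamma\mathcal L\widehat X_{\cdot j}+a\bar U_{\cdot j}+b_j\bar G_{\cdot j}.$$

Here $\mathcal L$ is the graph Laplacian with weights $1/\|\widehat X_{i\cdot}-\widehat X_{l\cdot}\|$ between different clusters.

Let $D=\{x:\|(|x|-a)_+\|\le b_j\}$. This is the sum of the $\ell_\infty$ ball of radius $a$ and the $\ell_2$ ball of radius $b_j$. If $\widehat X_{\cdot j}=0$, then $\bar A_{\cdot j}\in D$. Otherwise, since $\mathcal L$ is positive semidefinite,

$$\langle\bar A_{\cdot j},\widehat X_{\cdot j}\rangle>a\|\widehat X_{\cdot j}\|_1+b_j\|\widehat X_{\cdot j}\|,$$

so $\bar A_{\cdot j}\notin D$. This proves (1).

For (2), apply Lemma 1 with all features and with $\{i,l\}$ as the only nontrivial block. The left side of (5) is then $\frac12\langle A_{i\cdot}-A_{l\cdot},X_{i\cdot}-X_{l\cdot}\rangle$. For (3), subtracting the two equations (3) gives $A_{ij}-A_{lj}=2\gamma(W_{il})_j$. ∎

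*Proof of Theorem 1.* Let $\Pi$ be the projection for $(\mathcal P,\mathcal S)$. In (3), the matrix $\widehat X$, the sum over $l\not\sim i$, and the columns $b_jG_{\cdot j}$ with $j\in\mathcal S$ all lie in the range of $\Pi$. The sum over $l\sim i$ has zero mean on each block, and the remaining group terms are supported outside $\mathcal S$. These last two parts therefore add up to $A-\Pi A$, and

$$\langle A-\Pi A,X\rangle=\gamma\sum_{i<l,\ i\sim l}\langle W_{il},X_{i\cdot}-X_{l\cdot}\rangle+\sum_{j\notin\mathcal S}b_j\langle G_{\cdot j},X_{\cdot j}\rangle\le R(X).$$

This inequality persists when $\gamma$ and the $b_j$ increase, and it does not involve $a$. Lemma 1 gives (2).

Let $\mathcal Q$ be the CC partition of the submatrix $A_{\mathcal S}$. Restricting the last inequality to matrices supported on $\mathcal S$ and applying Lemma 1 shows that $\mathcal P$ refines $\mathcal Q$. Conversely, $\widehat X_{\mathcal S}$ solves SCC for the data $A_{\mathcal S}$. Statement (2), applied to these data starting from zero group penalties, shows that $\mathcal Q$ refines $\mathcal P$. ∎

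### S2. Proof of Theorem 2

Bars now denote means over the true clusters. By Gaussian and chi-square tail bounds and a union bound, the following hold with probability at least $1-C/n$, for all $j$, all $k$, and all $i,l\in C_k$:

$$|Z_{ij}|\le2\sqrt{\log(np)},\qquad |\bar Z_{kj}|\le K^{-1/2},$$

$$\sum_{i\in C_1}(Z_{ij}-\bar Z_{1j})^2\ge\frac{n_0}2,\qquad \|(Z_{i\cdot}-Z_{l\cdot})_{I_k}\|\le2\sqrt d.$$

(1) Suppose that CC on a feature set $\mathcal S$ returns the true partition, with distinct centers $x_k$. Then $\mathcal S\ne\emptyset$, and we restrict all vectors to $\mathcal S$. By (3),

$$A_{i\cdot}-\bar A_{k\cdot}=\gamma\sum_{l\in C_k\setminus\{i\}}W_{il}\quad(i\in C_k),\qquad \bar A_{k\cdot}=x_k+\gamma n_0g_k,$$

where $g_k=\sum_{l\ne k}\nu(x_k-x_l)$. The first identity gives the known radius bound $\|A_{i\cdot}-\bar A_{k\cdot}\|\le\gamma n_0$ (see [6]). Squaring and summing over $C_1$ yields $(\gamma n_0)^2\ge|\mathcal S|/2$.

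The cosines of the angles of a triangle, degenerate or not, sum to at least one. Expanding the squares therefore gives

$$\sum_k\|g_k\|^2\ge K(K-1)+2\binom K3=\frac{K^3-K}3.$$

Since $\sum_k\langle x_k,g_k\rangle\ge0$, we conclude that

$$|\mathcal S|(\mu+1)^2\ge\sum_k\|\bar A_{k\cdot}\|^2\ge(\gamma n_0)^2\sum_k\|g_k\|^2\ge|\mathcal S|\frac{K^3-K}6.$$

This contradicts the hypothesis. The statement for SCC follows from Theorem 1(1).

(2) Put $a'=a+b/\sqrt{n_0}\le\gamma_2$. Let $v_k$ have entries $\bar A_{kj}-a'$ on $I_k$ and zero elsewhere. Its entries on $I_k$ are at least $2K+1$ and lie within a factor of two of each other. Let $t\in\mathbb R^K$ minimize

$$\frac12\sum_k(t_k-\|v_k\|)^2+2\sqrt d\sum_{k<l}\sqrt{t_k^2+t_l^2}.$$

Then $t_k\ge\|v_k\|-2\sqrt d(K-1)>0$. We verify (3) for the matrix with rows $x_k=t_k\nu(v_k)$ on $C_k$.

Following [7, 8], take $W_{il}=(Z_{i\cdot}-Z_{l\cdot})_{I_k}/(2\sqrt d)$ within $C_k$, extended by zeros. For $i\in C_k$ and $j\in I_k$, these terms contribute $Z_{ij}-\bar Z_{kj}$, and the two sparsity terms contribute $a'$. What remains of (3) is the stationarity condition for $t_k$.

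For $j\notin I_k$, take $G_{ij}=0$. The fusion term vanishes unless $j\in I_l$ for some $l$, in which case its modulus is at most $2\sqrt d\,x_{lj}/\|x_l\|\le4$. Since $|Z_{ij}|+4\le a$, some $U_{ij}\in[-1,1]$ satisfies (3). ∎

### S3. Embedding a Complementarity Problem

Scaling the data and the penalties by a common factor preserves the pattern, so we assume that $\gamma_0=1$.

A *configuration* is a finite set of sites with distinct positions $z_i\in[1,\infty)^m$. Site $i$ has $k_i\ge1$ *active* rows, $e_i\in\{0,1\}$ *passive* rows, a sign $s_i=\pm1$, and a load $\beta_i\in\mathbb R$. Some sites with $k_i=e_i=1$ are *flagged*. Put $n_i=k_i+e_i$ and $c_{il}=1/\|z_i-z_l\|$.

For parameters satisfying (7), define $\tau_i=(a_0-a+e_i(1-\gamma))/\eta\in[-2,2]$ and

$$\rho_i(y)=y_i+\sum_{l\ne i}c_{il}(n_ly_i-k_ls_is_ly_l)-\beta_i-\tau_i. \tag{8}$$

We call $y$ an *equilibrium* if $y_i\ge0$, $\rho_i\ge0$, and $y_i\rho_i=0$ for all $i$.

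The data matrix of a configuration has the following columns.

- There are $m$ *position* columns. Every row of site $i$ equals $B_i=z_i+a_0\mathbf 1+\sum_{l\ne i}n_l\nu(z_i-z_l)$ on them.
- There is one *signal* column. Its entry is $s_i(a_0+e_i+\eta\beta_i)$ on the active rows of site $i$ and $-s_ik_i$ on the passive row.
- Each flagged site has one *flag* column. Its entry is $\theta$ on the active row of that site, $-\theta$ on the passive row, and zero elsewhere. Here $\theta-a_0-b_0/\sqrt2\in[2\eta,3\eta]$.

We add two *anchor* rows, equal to $\eta^{-2}$ and $-\eta^{-2}$, respectively, on all position and signal columns. We then subtract a common bounded vector from the anchors so that all columns are centered.

For Theorem 4, we allow three modifications. Each $B_i$ may be changed by $O(\eta^2)$. There may be three anchors of each sign, with $O(1)$ changes in their signal entries. Finally, there may be additional *gauge* columns that vanish on the site rows and are $O(1)$ on the anchors.

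In this section, implied constants depend on the configuration, on $a_0$ and $b_0$, and on a bound for $y$, but not on $\eta$.

**Lemma 3.** *Let $\eta$ be sufficiently small, let (7) hold, and let $y$ be an equilibrium.*

*(1) A cluster containing a row of a site is contained in that site. The active rows of a site lie in one cluster. All position and signal columns are selected.*

*(2) If $e_i=1$ and $y_i\ge\sqrt\eta$, then the passive row of site $i$ is a singleton, and its flag, if it has one, is selected.*

*(3) If site $i$ is flagged and $\rho_i\ge\sqrt\eta$, then its two rows lie in one cluster, and its flag is not selected.*

*Proof. Step 1: removing the anchors.* By (4), every entry of $\widehat X$ is within $O(1)$ of the data.

We first show that the anchors vanish on each flag column $j$. Suppose that their largest entry in this column is positive, and sum (3) over the anchors attaining it. The fusion terms among these anchors cancel. The other anchors contribute nonnegative terms, and the distant site rows contribute $O(\eta^2)$. Thus $0\ge a-O(\eta^2)$, which is false. Negative entries are excluded in the same way. The same argument shows that the site rows vanish on the gauge columns.

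Now consider (3) on a site row. The unit vectors from anchors of opposite signs cancel up to $O(\eta^2)$. On position and signal columns, $G_{ij}=O(\eta^2)$, because these columns have norm of order $\eta^{-2}$.

Define the *core problem* by deleting the anchors and gauge columns and keeping the group penalty only on the flags. We have shown that the restriction of $\widehat X$ solves the core problem for data perturbed by $O(\eta^2)$.

*Step 2: an approximate solution.* Apply CC with parameter $\gamma$ to the rows $B_i-a\mathbf 1$, each repeated $n_i$ times, and call the resulting rows $z_i'$. The rows $z_i$ solve this problem for data that differ by $O(\eta)$. Hence $z_i'=z_i+O(\eta)$. In particular, the $z_i'$ are distinct and entrywise positive, and

$$B_i=z_i'+a\mathbf 1+\gamma\sum_{l\ne i}n_l\nu(z_i'-z_l'). \tag{9}$$

Put $\phi=(\theta-a-b/\sqrt2)/\gamma$, so that $0<\phi=O(\eta)$. Define $\widetilde X$ as follows. Every row of site $i$ has position $z_i'$. Its signal entry is $\eta s_iy_i$ if it is active and zero if it is passive. At a flagged site, the active and passive rows have flag entries $\pm\eta y_i\phi/(2\sqrt{1-\phi^2})$, respectively. All other entries vanish.

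Take $W=0$ between active rows of the same site. From an active row to the passive row of its site, let $W$ have the single nonzero component $s_i$ in the signal column. At a flagged site, use instead the signal component $s_i\sqrt{1-\phi^2}$ and the flag component $\phi$. These are valid subgradients, since the difference of the two rows is a nonnegative multiple of the unit vector $W$.

Between different sites, $W$ is determined by $\widetilde X$. Up to $O(\eta^2)$, its position part is $\nu(z_i'-z_l')$, its signal part is $c_{il}$ times the difference of the signal entries, and its flag part is zero. We can now check the optimality conditions of the core problem, up to $O(\eta^2)$.

- On the position columns, they are (9), with $U=1$.
- On the signal entry of an active row, they read $aU=s_i(a-\eta\rho_i)$ by (8). This $U$ is a valid subgradient because $\rho_i\ge0$ and $y_i\rho_i=0$.
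- On the signal entry of a passive row, they read $-s_ik_i=-\gamma s_ik_i+O(\eta)+aU$. This holds with $U=O(\eta)$.
- On a flag column, take $U=(1,-1)$ and $G=(1,-1)/\sqrt2$ on the two rows of its site, and zero elsewhere. The conditions reduce to $\theta=\gamma\phi+a+b/\sqrt2$.

Thus $\widetilde X$ also solves the core problem for data perturbed by $O(\eta^2)$. The Lipschitz property gives, on the core,

$$\widehat X=\widetilde X+O(\eta^2). \tag{10}$$

This proves (1) and the separation in (2). The flag of a separated site is selected by Lemma 2(1), because $\sqrt2(\theta-a)>b$.

*Step 3: exact fusion.* Let site $i$ be flagged, with flag column $j$, and suppose that $\rho_i\ge\sqrt\eta$. Then $y_i=0$. Let $\xi$ and $\xi'$ be the signal entries of its active and passive rows in $\widehat X$. Let $\Delta$ be the active entry minus the passive entry in column $j$.

Form $X'$ from $\widehat X$ by setting column $j$ and these two signal entries to zero, and then replacing the two rows by their average $\bar x$. This operation is an orthogonal projection. We bound the parts of $F(\widehat X)-F(X')$ from below.

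- The quadratic term contributes at least $-s_i(a_0+1+\eta\beta_i)\xi+s_i\xi'-\theta\Delta$, since the two data rows agree in all other columns.
- The sparsity terms contribute at least $a|\xi|+a|\xi'|+(a+b/\sqrt2)|\Delta|$.
- The fusion term of the pair contributes at least $\gamma s_i\sqrt{1-\phi^2}(\xi-\xi')+\gamma\phi|\Delta|$.
- The other fusion terms contribute at least $\gamma g(\xi+\xi')$. Here $g$ is the derivative at $\bar x$, in the signal direction, of $x\mapsto\sum_t\|x-X'_{t\cdot}\|$, where $t$ runs over all rows outside the site.

The last bound uses convexity and the fact that deleting column $j$ increases no distance. By (10), the cancellation of the anchors, and (8),

$$g=-\eta\sum_{l\ne i}c_{il}k_ls_ly_l+O(\eta^2)=\eta s_i(\rho_i+\beta_i+\tau_i)+O(\eta^2).$$

Adding the four bounds and using $\eta\tau_i=a_0-a+1-\gamma$ gives

$$F(\widehat X)-F(X')\ge\theta(|\Delta|-\Delta)+\big(\eta\rho_i-O(\eta^2)\big)|\xi|+\big(a-O(\eta)\big)|\xi'|\ge0.$$

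By uniqueness, $\widehat X=X'$, which proves (3). ∎

### S4. Proof of Theorem 3

Set $h_o(\tau)=1+\tau/(24N)$, which is positive on $[-2,2]$. Rewrite the nodes of layer 1 as affine functions of $h_o$, so that (6) holds for every $v\ne o$. Put $\kappa_o=1$, and let $\ell(v)$ be the layer of $v$. We choose a small $\epsilon>0$ first, and then $\eta$.

*The sites.* Let $e_v=1$ if $v$ is the input or an output, and let $e_v=0$ otherwise. Put

$$k_v=2-e_v,\qquad \chi_v=\frac{12N+1-e_v}{k_v},\qquad \sigma_o=1,\qquad \sigma_v=-1\quad(v\ne o).$$

Each node has four sites, each with $e_v$ passive rows.

- The *main* site $v$ has two rows in total, sign $1$, and load $4\chi_v\epsilon^{\ell(v)}\kappa_v-4\sigma_v$. It is flagged if $v$ is an output.
- The *companion* $v^*$ has four rows in total, sign $\sigma_v$, and load $4$.
- Their *mirrors* $\bar v$ and $\bar v^*$ have the same sizes and loads, but opposite signs.

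There are $12N$ site rows. We prescribe

$$c_{vv^*}=c_{\bar v\bar v^*}=1+\chi_v.$$

For $u\to v$, put $\delta_{uv}=\delta_{vu}=2\epsilon w_{uv}\chi_v/k_u$ and prescribe

$$c_{uv}=c_{\bar u\bar v}=1+\delta_{uv},\qquad c_{u\bar v}=c_{\bar uv}=1-\delta_{uv}.$$

All other $c_{il}$ equal one, and all other $\delta_{uv}$ equal zero.

These inverse distances can be realized in $\mathbb R^{4N}$. Let $\Gamma_{ii}=1/2$ and $\Gamma_{il}=(1-c_{il}^{-2})/2$. At $\epsilon=0$, this matrix is block diagonal with $2\times2$ blocks, and its eigenvalues are at least $(1+12N)^{-2}/2$. For small $\epsilon$, it is therefore the Gram matrix of vectors $z_i$, which satisfy $\|z_i-z_l\|^2=c_{il}^{-2}$. Translate them into $[1,\infty)^{4N}$. The resulting data matrix has the stated dimensions.

*The equilibrium.* We seek $y$ with equal values at each site and its mirror. Then mirror sites have equal $\rho$, and $\sum_lk_ls_ly_l=0$. If all $c_{il}$ were one, the terms of (8) involving $y$, at a site $i$ of node $v$, would sum to

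$$y_i+(12N-n_i)y_i+k_iy_i=k_v\chi_vy_i.$$

Adding the deviations of $c_{il}$ from one gives

$$\begin{aligned}
\rho_{v^*}&=(k_v+2)\chi_vy_{v^*}-\sigma_vk_v\chi_vy_v-4-\tau_v,\\
\rho_v&=(k_v+4)\chi_vy_v-\sigma_v(k_v+2)\chi_vy_{v^*}-2\sum_u\delta_{uv}k_uy_u-\beta_v-\tau_v.
\end{aligned} \tag{11}$$

Define $y_{v^*}$ by $\rho_{v^*}=0$. Adding $\sigma_v$ times the first line to the second, we obtain

$$\rho_v=4\chi_v(y_v-\psi_v),\qquad \psi_v=\epsilon^{\ell(v)}\kappa_v+\sum_u\frac{\delta_{uv}k_u}{2\chi_v}y_u+\frac{(1+\sigma_v)\tau_v}{4\chi_v}.$$

The last term equals $\tau/(24N)$ at the input and vanishes at every other node. The coefficient of $y_u$ is $\epsilon w_{uv}$ if $u\to v$, is $O(\epsilon)$ if $v\to u$, and is zero otherwise.

For small $\epsilon$, the map $(y_v)\mapsto((\psi_v)_+)$ is thus a contraction in the maximum norm. At its fixed point, $y_v=(\psi_v)_+$ and $\rho_v=4\chi_v(-\psi_v)_+$.

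Put $\tilde h_v=\epsilon^{-\ell(v)}\psi_v$ and $Y=\max_v|\tilde h_v|$. Then

$$\tilde h_o=h_o(\tau)+O(\epsilon^2Y),\qquad \tilde h_v=\kappa_v+\sum_{u\to v}w_{uv}(\tilde h_u)_++O(\epsilon^2Y),$$

with constants depending only on the network. Induction over the layers gives $\tilde h_v=h_v(\tau)+O(\epsilon^2Y)$. For small $\epsilon$, it follows that $Y=O(1)$ and $|\tilde h_v-h_v(\tau)|\le1/2$, uniformly on (7).

In particular, $y_v=O(\epsilon)$ for $v\ne o$. The first line of (11) then gives $y_{v^*}\ge1/(36N)$, and the same bound holds at $o$ because $\sigma_o=1$. Hence $y$ is a bounded equilibrium, and

$$h_v(\tau)\ge1\ \Longrightarrow\ y_v\ge\epsilon^L/2,\qquad h_v(\tau)\le-1\ \Longrightarrow\ \rho_v\ge\epsilon^L/2. \tag{12}$$

Take $\eta$ small enough for Lemma 3, with $\sqrt\eta\le\min\{\epsilon^L/2,1/(36N)\}$. That lemma completes the proof. ∎

### S5. Proof of Corollary 2

Let $\alpha_0$ be the given value of $\alpha$, and let $(\gamma_0,a_0,b_0)$ correspond to the given parameters. Define

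$$\zeta_1=2^{r+1}\tau/\alpha_0,\qquad \zeta_{k+1}=2(\zeta_k)_+-4(\zeta_k-2^r)_+. \tag{13}$$

For $1\le k\le r$, layer $k$ has two nodes, computing $\zeta_k$ and $\zeta_k-2^r$. The second is an output. Thus $N=2r+1$.

Consider the $2^r$ values of $\tau\in(0,\alpha_0)$ for which $\zeta_1$ is an odd integer. By induction, $\zeta_k$ is an odd multiple of $2^{k-1}$ in $(0,2^{r+1})$ for $k\le r+1$. Hence every output is a nonzero integer, and $\zeta_{r+1}=2^r$.

If two of these inputs gave the same output signs, the distance between their iterates would double at every step. This is impossible, since the last iterates agree. So all $2^r$ sign vectors occur.

Decreasing any one of $\gamma_1$, $\gamma_2$, and $\alpha$ moves $\tau$ through $[0,\alpha_0]$ without leaving (7). Theorem 3 now gives the result. ∎

### S6. Proof of Theorem 4

Take $(\gamma_0,a_0,b_0)=(1,\alpha_0,1-\alpha_0)$, and suppose that the formula has $r$ variables.

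*The network.* Start from (13). Give the $k$th variable the value $(\zeta_k-2^r)_+$ and its negation the value $(2^r-\zeta_k)_+$. For a clause $Q$, let $V_Q$ be the sum of the values of its literals. The only output is

$$h=1-2\sum_Q(1-V_Q)_+.$$

Nonnegative values can be copied between layers, so this is a network of polynomial size.

If the formula is satisfiable, then $h(\tau)=1$ for some $\tau\in(0,1)$, by Section S5. Otherwise, for every $\tau$, the assignment given by $\zeta_k>2^r$ violates some clause. That clause has $V_Q=0$, so $h(\tau)\le-1$.

*The data.* Use the configuration of Section S4, with positive anchors numbered 1–3 and negative anchors numbered 4–6. Add to their signal entries the offsets

$$(1,\,-1,\,4n,\,1-\eta,\,-1+\eta,\,-4n).$$

For $t\in\{2,4\}$, choose positive rationals with

$$\theta_t^-\le a_0+b_0/\sqrt t<\theta_t^+\le\theta_t^-+\eta/20.$$

Add four gauge columns, whose entries on the anchors are

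$$\theta_2^\pm(0,0,1,0,0,-1),\qquad \theta_4^\pm(1,1,0,-1,-1,0).$$

All columns remain centered.

The blocks of $\mathcal P^*$ are the set of active rows of each site, each passive row, the anchor pair $\{4,5\}$, and each remaining anchor. The set $\mathcal S^*$ contains all columns except the two with coefficients $\theta_t^-$.

The gauge columns are constant on the blocks of $\mathcal P^*$. By Lemma 2(1), when the partition is $\mathcal P^*$, they are selected as prescribed exactly when

$$\theta_t^-\le a+b/\sqrt t<\theta_t^+\qquad(t=2,4). \tag{14}$$

*Satisfiable case.* Take $a=a_0$, $b=b_0$, and $\gamma=1-\eta\tau$, where $\tau\in(0,1)$ and $h(\tau)=1$. By (12), the inequality $h_o\ge1$, and the bound on the companions, every site with a passive row has $y_i\ge\sqrt\eta$. Lemma 3 gives the required clusters of site rows and selects all columns other than the gauge columns.

By (4), anchors of opposite signs are separated, and anchors 3 and 6 are singletons. Anchors 4 and 5 merge by Lemma 2(2). Anchors 1 and 2 do not merge, by Lemma 2(3). Since (14) holds, the pattern is $(\mathcal P^*,\mathcal S^*)$.

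*Unsatisfiable case.* Suppose that some parameters give this pattern. By (14),

$$|(a-a_0)+(b-b_0)/\sqrt t|\le\eta/20\qquad(t=2,4).$$

Hence $|b-b_0|<\eta/2$ and $|a-a_0|<\eta$. Anchors 1 and 2 are separated, so $\gamma<1$ by Lemma 2(2). The signal entries of the anchors are then nonzero by (4), and Lemma 2(3) applied to $\{4,5\}$ gives $\gamma\ge1-\eta$.

Thus (7) holds. Since $h(\tau)\le-1$, (12) and Lemma 3(3) show that the two rows of the flagged site are merged. This contradicts the definition of $\mathcal P^*$.

*Size of the reduction.* The constants in Section S4 arise from sums and from products of weights over at most $L$ layers. Those in Section S3 are polynomial in the matrix dimensions, $1/a_0$, and the magnitudes of $z$, $c$, $\beta$, and $y$. All are therefore at most $2^{P(s)}$, where $s$ is the length of the formula and $P$ is a fixed polynomial. So $\epsilon$ and $\eta$ can be chosen as powers of two with polynomially bounded exponents.

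The positions come from a Cholesky factorization of the rational matrix $\Gamma$. Hence the $B_i$ can be computed to accuracy $\eta^2$ in polynomial time, and Lemma 3 permits this rounding. The remaining entries can be chosen rational with polynomially many digits, and the centering is performed after rounding. ∎
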